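\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]

\journal{}

\begin{document}
\begin{frontmatter}

\title{A Short Convergence Proof for an Algorithm Combining a QP
Subproblem with Systems of Linear Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Jian, Guo, Tang and Bai proposed a sequential quadratic programming
algorithm for inequality constrained optimization that may be started
at any point, and proved that it converges globally and superlinearly
without strict complementarity. We give a short, self-contained proof
of their result. It rests on one fact: the corrected trial point is
feasible and nearly satisfies the KKT conditions. We expand the
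Lagrangian about this point. Evaluated at the current iterate, the
expansion shows that the unit step is accepted; evaluated at the
solution, it gives the rate. Convergence of the whole sequence then
follows from the rate and need not be proved beforehand. As a
by-product, boundedness of the iterates is no longer assumed, and the
ordinary second-order sufficient condition replaces the strong one.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec1}

This paper is concerned with the smooth program
\[
\text{(NCP)}\qquad \min\ f_0(x)\quad\text{s.t.}\quad f_j(x)\le 0,\ \
j\in I=\{1,\dots,m\},
\]
in the variable $x\in R^n$. We write $X$ for its feasible set,
$g_j=\nabla f_j$ for the gradients, and
$L(x,\lambda)=f_0(x)+\sum_{j\in I}\lambda_jf_j(x)$ for the Lagrangian.

A sequential quadratic programming (SQP) method with a line search has
to cope with inconsistent subproblems and with the Maratos effect, that
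is, the rejection of unit steps near a solution. Panier and Tits
\cite{pt} handle both by keeping the iterates feasible and correcting
the direction. Infeasible starting points are allowed by the phase
I--phase II methods of Polak, Trahan and Mayne \cite{ptm} and by Jian's
strongly sub-feasible directions. In this line of work, Jian, Guo, Tang
and Bai \cite{jgtb} designed an algorithm whose iteration consists of
one quadratic program (QP) and at most two systems of linear equations
(SLEs). They proved that its accumulation points are KKT points
\cite[Theorem 3.1]{jgtb} and that, without strict complementarity, it
eventually takes unit steps, becomes feasible and converges
superlinearly \cite[Theorems 4.2--4.4]{jgtb}. A related method that
admits equality constraints is given in \cite{gbj}.

The local analysis of \cite{jgtb} has three separate stages. First, the
whole sequence is shown to converge, by means of a result on isolated
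KKT points quoted from \cite{pt}. Second, the unit step is justified by
expanding the objective and the active constraints about the current
iterate and recombining the expansions. Third, the rate is quoted from
\cite[Theorem 3.1.3]{j}. The route through isolated KKT points is still
in use; see \cite{thh}. For the third stage one may instead turn to the
sharp results of Bonnans \cite{b} and of Fern\'andez, Izmailov and
Solodov \cite{fis}, or to the recent criterion of Wu, Wang and Hu
\cite[Theorem 4.1]{wwh}. These characterizations of the primal rate
concern sequences already known to converge and do not treat the line
search, so they leave the first two stages in place.

In this paper all three stages are derived from one estimate at the
corrected trial point (Lemma \ref{trial}). The algorithm and the ranges
of its parameters are unchanged. The proof is simpler in the following
respects:

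$\bullet$ one formula gives the value of every constraint at the trial
point, whether it is violated, active or inactive;

$\bullet$ one expansion of the Lagrangian, centered at the trial point,
serves for both the unit step and the rate;

$\bullet$ the rate is proved along subsequences and then forces the
whole sequence to converge, so the first stage disappears together with
its boundedness assumption;

$\bullet$ one line search lemma with two cases for the constraints
replaces the two case analyses in \cite[Lemmas 2.4 and 3.2]{jgtb};

$\bullet$ no isolation, stability, error bound or rate theorem is
quoted: we use only calculus, linear algebra and the KKT conditions of
a convex QP.

Several ingredients are not new. The argument for Lemma \ref{matrix} is
standard for matrices of this type (\cite{jgtb} refers to \cite{jkzt}).
Section \ref{sec3} condenses the monotonicity and multiplier arguments
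of \cite{jgtb}. The bound on the correction in Lemma \ref{trial}, and
the expansion of the active constraints there, also come from
\cite{jgtb}. Measuring the progress of a full step by the Lagrangian is
classical \cite{cplp}. So is reading off the rate from the residual at
the new iterate \cite{dm,b,fis}. Lemma \ref{close}, as we use it, is a
special case of the primal error bound in \cite{fis}; it has a proof of
a few lines here because the correction makes the constraint residual
smaller than second order. The last step, in which the iterates are
trapped in a ball, is familiar from Newton's method. Everything that we
use is proved below.

Section \ref{sec2} recalls the algorithm and shows that it is well
defined. Global convergence is treated in Section \ref{sec3} and
superlinear convergence in Section \ref{sec4}. Section \ref{sec5}
concludes.

\section{Description of algorithm}\label{sec2}

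Following \cite{jgtb}, put $\varphi(x)=\max\{0,f_1(x),\dots,f_m(x)\}$
and
\[
\bar f_j(x)=\begin{cases}f_j(x)&\text{if } f_j(x)\le0,\\
f_j(x)-\varphi(x)&\text{if } f_j(x)>0,\end{cases}
\qquad I(x)=\{j\in I:\bar f_j(x)=0\}.
\]
Thus $\bar f_j\le0$ and $|f_j-\bar f_j|\le\varphi$, and $j\in I(x)$ if
and only if $f_j(x)\in\{0,\varphi(x)\}$. The next two assumptions are
always in force.

\begin{assumption}\label{A1}
The functions $f_0,\dots,f_m$ are of class $C^1$ on $R^n$.
\end{assumption}

\begin{assumption}\label{A2}
At every $x\in R^n$, the family $(g_j(x))_{j\in I(x)}$ is linearly
independent.
\end{assumption}

Given a point $x^k$ and a symmetric positive definite matrix $B_k$,
write $\varphi_k=\varphi(x^k)$, $I_k^+=\{j\in I:f_j(x^k)>0\}$ and
$I_k^-=I\setminus I_k^+$. The strictly convex subproblem
\[
\text{(QPs)}\qquad \min\ g_0(x^k)^Td+\tfrac12d^TB_kd\quad\text{s.t.}\quad
\bar f_j(x^k)+g_j(x^k)^Td\le0,\ \ j\in I,
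\]
has the feasible point $d=0$, and hence a unique solution $d_0^k$. Let
$\lambda^k$ be any associated multiplier, and let
$p_j^k=-\bar f_j(x^k)-g_j(x^k)^Td_0^k$ be the slacks. Then
\begin{equation}\label{kkt}
\nabla_xL(x^k,\lambda^k)=-B_kd_0^k,\qquad
p_j^k\ge0,\quad\lambda_j^k\ge0,\quad\lambda_j^kp_j^k=0\quad(j\in I).
\end{equation}
In particular, $x^k$ is a KKT point of (NCP) when
$(d_0^k,\varphi_k)=(0,0)$. Multiplying the first equation by $d_0^k$
gives
\begin{equation}\label{descent}
g_0(x^k)^Td_0^k+(d_0^k)^TB_kd_0^k
=\sum_{j\in I}\lambda_j^k\bar f_j(x^k)\le0.
\end{equation}

The two SLEs have the coefficient matrix
\[
V_k=\begin{pmatrix}B_k&N_k\\N_k^T&-D^k\end{pmatrix},
\]
where $N_k$ has the columns $g_j(x^k)$, $j\in I$, and $D^k$ is diagonal
with entries $D_j^k=|\bar f_j(x^k)|\,(p_j^k+\|d_0^k\|)$.

Both lemmas of this section concern an arbitrary sequence of pairs
$(x^k,B_k)$, not necessarily iterates, such that
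\begin{equation}\label{conv}
x^k\to x^*,\quad B_k\to B_*\succ0,\quad d_0^k\to d_0^*,\quad
\bar f_j(x^k)\to c_j\le0\quad(j\in I).
\end{equation}
Constant sequences are allowed, so the lemmas also apply to a single
iteration.

\begin{lemma}\label{matrix}
Under \eqref{conv}, $V_k$ converges to a nonsingular matrix. In
particular, every $V_k$ is nonsingular.
\end{lemma}

\begin{proof}
Let $N_*$ and $D^*$ be the limits of $N_k$ and $D^k$. The entry
$D_j^*=|c_j|(|c_j+g_j(x^*)^Td_0^*|+\|d_0^*\|)$ vanishes only if
$c_j=0$. In that case $f_j(x^*)\in\{0,\varphi(x^*)\}$ by the definition
of $\bar f_j(x^k)$, so $j\in I(x^*)$. Now let $B_*d+N_*h=0$ and
$N_*^Td=D^*h$. Then $d^TB_*d+h^TD^*h=0$, so $d=0$ and $h$ is supported
in $I(x^*)$. As $N_*h=0$, Assumption \ref{A2} gives $h=0$.
\end{proof}

For parameters $\sigma\in(0,1)$ and $\tau\in(2,3)$, set
\[
w_k=\|d_0^k\|+\varphi_k^\sigma,\qquad
s_k=\|d_0^k\|^\tau+\varphi_k^\sigma.
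\]
Let $\varpi=(1,\dots,1)^T\in R^m$, and let $F^k\in R^m$ have the
components $F_j^k=f_j(x^k+d_0^k)-f_j(x^k)-g_j(x^k)^Td_0^k$. The SLEs are
\begin{align}
V_k\begin{pmatrix}d_1^k\\h^k\end{pmatrix}
&=\begin{pmatrix}0\\-s_k\varpi-F^k\end{pmatrix},\label{sle1}\\
V_k\begin{pmatrix}\tilde d^k\\\tilde h^k\end{pmatrix}
&=\begin{pmatrix}0\\-w_k\varpi\end{pmatrix}.\label{sle2}
\end{align}
In this notation, Algorithm 2.1 of \cite{jgtb} reads as follows.

\begin{algorithm}\label{alg}
Fix $\gamma,\eta,\varepsilon,\sigma\in(0,1)$,
$\theta,\varrho\in(0,\sigma)$, $\xi,\zeta>0$, $\alpha\in(0,\frac12)$,
$\rho>1$, $\delta>2$ and $\tau\in(2,3)$. Start at $k=0$ with any
$x^0\in R^n$ and any symmetric positive definite $B_0$.

\textbf{Step 1.} Compute $(d_0^k,\lambda^k)$ from (QPs). Stop if
$(d_0^k,\varphi_k)=(0,0)$.

\textbf{Step 2.} Solve \eqref{sle1} and put $d^k=d_0^k+d_1^k$. Go to
Step 4 unless
\begin{equation}\label{gate}
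\zeta\max\{\|d_0^k\|,\|d^k\|\}^\delta
\le-g_0(x^k)^Td_0^k+\xi\varphi_k^\varrho.
\end{equation}

\textbf{Step 3.} For $t=1,\frac12,\frac14,\dots$, as long as
$t\ge\varepsilon$, test
\begin{equation}\label{ls1}
\begin{cases}
f_0(x^k+td^k)\le f_0(x^k)+\alpha tg_0(x^k)^Td_0^k
+\rho(1-\alpha)t\varphi_k^\theta,\\
f_j(x^k+td^k)\le\varphi_k-\alpha ts_k,\quad j\in I_k^+,\\
f_j(x^k+td^k)\le0,\quad j\in I_k^-.
\end{cases}
\end{equation}
At the first success, put $t_k=t$ and $x^{k+1}=x^k+t_kd^k$, and go to
Step 6. If there is none, go to Step 4.

\textbf{Step 4.} Solve \eqref{sle2} and put
$q^k=(1-\beta_k)d_0^k+\beta_k\tilde d^k$, where $\beta_k$ is the largest
$\beta\in[0,1]$ with
\begin{equation}\label{beta}
\beta\,g_0(x^k)^T(\tilde d^k-d_0^k)
\le-(1-\theta)g_0(x^k)^Td_0^k+\varphi_k^\theta.
\end{equation}

\textbf{Step 5.} Put $x^{k+1}=x^k+t_kq^k$, where $t_k$ is the largest
$t\in\{1,\eta,\eta^2,\dots\}$ with
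\begin{equation}\label{ls2}
\begin{cases}
f_0(x^k+tq^k)\le f_0(x^k)+\gamma tg_0(x^k)^Tq^k
+\rho(1-\gamma)t\varphi_k^\theta,\\
f_j(x^k+tq^k)\le\varphi_k-\gamma t\beta_kw_k,\quad j\in I_k^+,\\
f_j(x^k+tq^k)\le0,\quad j\in I_k^-.
\end{cases}
\end{equation}

\textbf{Step 6.} Choose a symmetric positive definite $B_{k+1}$,
increase $k$ by one and return to Step 1.
\end{algorithm}

By \eqref{descent}, $\beta=0$ satisfies \eqref{beta}. So $\beta_k$
exists, and
\begin{equation}\label{q}
g_0(x^k)^Tq^k\le\theta g_0(x^k)^Td_0^k+\varphi_k^\theta.
\end{equation}
The next lemma, applied to a constant sequence, shows that $t_k$ exists
as well.

\begin{lemma}\label{search}
Suppose that \eqref{conv} holds with $(d_0^*,\varphi(x^*))\ne(0,0)$.
Then $\liminf\beta_k>0$, and there is $\bar t\in(0,1]$ such that
\eqref{ls2} holds for all $t\in(0,\bar t\,]$ and all large $k$.
\end{lemma}

\begin{proof}
By Lemma \ref{matrix}, $\tilde d^k$, $\tilde h^k$ and $q^k$ are
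bounded. The limit of $w_k$ is positive. By \eqref{descent}, the
numbers $-g_0(x^k)^Td_0^k$ and $\varphi_k^\theta$ have nonnegative
limits, not both zero. Hence the right side of \eqref{beta} has a
positive limit. As the coefficient of $\beta$ is bounded,
$\liminf\beta_k>0$.

Let $k\to\infty$ and $t\downarrow0$ jointly. By the mean value theorem,
\[
f_j(x^k+tq^k)-f_j(x^k)=t\,[g_j(x^k)^Tq^k+o(1)],\qquad j=0,\dots,m.
\]
In the first line of \eqref{ls2}, the left side minus the right side is
therefore, by \eqref{q}, at most
\[
t(1-\gamma)\,[\theta g_0(x^k)^Td_0^k-(\rho-1)\varphi_k^\theta+o(1)],
\]
which is eventually negative. The other two lines both follow from
\begin{equation}\label{both}
\bar f_j(x^k)+f_j(x^k+tq^k)-f_j(x^k)+\gamma t\beta_kw_k\le0,
\qquad j\in I.
\end{equation}
If $c_j<0$, the left side of \eqref{both} tends to $c_j$. If $c_j=0$,
then $g_j(x^k)^Td_0^k\le-\bar f_j(x^k)=o(1)$, and \eqref{sle2} gives
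$g_j(x^k)^T\tilde d^k=-w_k+D_j^k\tilde h_j^k=-w_k+o(1)$. The left side
of \eqref{both} is then at most $t\,[-(1-\gamma)\beta_kw_k+o(1)]$. In
either case it is eventually negative.
\end{proof}

\section{Global convergence}\label{sec3}

If Algorithm \ref{alg} stops, it does so at a KKT point. From now on we
consider an infinite sequence $\{x^k\}$ of iterates, under the same
condition on the matrices as in \cite{jgtb}.

\begin{assumption}\label{A3}
The eigenvalues of all the matrices $B_k$ lie in a fixed interval
$[a,b]\subset(0,\infty)$.
\end{assumption}

Let $x^*$ be an accumulation point, and let $K$ be \emph{any} infinite
index set such that
\begin{equation}\label{K}
x^k\to x^*\quad\text{along }K.
\end{equation}

\begin{lemma}\label{zero}
Suppose that Assumptions \ref{A1}, \ref{A2} and \ref{A3} hold. Along
$K$, the matrices $V_k^{-1}$ are bounded and
$(d_0^k,\varphi_k)\to(0,0)$.
\end{lemma}

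\begin{proof}
By \eqref{descent}, $a\|d_0^k\|\le\|g_0(x^k)\|$. So every infinite
subset of $K$ has an infinite subset $K'$ along which \eqref{conv}
holds, and the first claim follows from Lemma \ref{matrix}. For the
second, suppose that $(d_0^*,\varphi(x^*))\ne(0,0)$ for some such $K'$.
By Lemma \ref{search}, $t_k\ge\min\{\varepsilon,\eta\bar t\,\}$ for
large $k\in K'$.

If no iterate is feasible, then $\varphi_{k+1}=f_j(x^{k+1})$ for some
$j\in I_k^+$. Whichever line search is used,
\[
\varphi_k-\varphi_{k+1}\ge t_k\min\{\alpha s_k,\gamma\beta_kw_k\}\ge0
\qquad\text{for all }k.
\]
The middle term has a positive lower limit along $K'$. Hence
$\varphi_k\to-\infty$, which is absurd.

If some iterate is feasible, then so are all later ones. Thus
$d_0^*\ne0$, and \eqref{descent}, \eqref{q} and the line searches give
\[
f_0(x^k)-f_0(x^{k+1})\ge t_k\min\{\alpha,\gamma\theta\}\,a\|d_0^k\|^2
\qquad\text{for all large }k.
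\]
Hence $f_0(x^k)\to-\infty$, contrary to \eqref{K}.
\end{proof}

This yields the global convergence theorem \cite[Theorem 3.1]{jgtb}.

\begin{theorem}\label{global}
Under Assumptions \ref{A1}, \ref{A2} and \ref{A3}, either Algorithm
\ref{alg} stops at a KKT point of (NCP), or every accumulation point
$x^*$ of its iterates is a KKT point. In the latter case the multiplier
$\lambda^*$ of $x^*$ is unique, and $\lambda^k\to\lambda^*$ along every
$K$ satisfying \eqref{K}.
\end{theorem}

\begin{proof}
By Lemma \ref{zero}, $x^*\in X$ and $p_j^k\to-f_j(x^*)$ along $K$. So
$\lambda^k$ is supported in $I(x^*)$ for large $k\in K$. The matrices
$R_k=(g_j(x^k))_{j\in I(x^*)}$ tend to a matrix with independent
columns. Hence, by \eqref{kkt},
\begin{equation}\label{mult}
\lambda^k_{I(x^*)}=-(R_k^TR_k)^{-1}R_k^T\bigl(g_0(x^k)+B_kd_0^k\bigr)
\end{equation}
converges along $K$. In the limit, \eqref{kkt} becomes the KKT system
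of (NCP) at $x^*$. Uniqueness follows from Assumption \ref{A2}.
\end{proof}

\section{Superlinear convergence}\label{sec4}

We first show that the trial point is nearly a KKT point, then that it
is accepted, and finally that it is very close to $x^*$. Two more
assumptions are needed.

\begin{assumption}\label{A4}
(i) The functions $f_0,\dots,f_m$ are of class $C^2$.

(ii) The iterates have an accumulation point $x^*$, with multiplier
$\lambda^*$, such that $H=\nabla^2_{xx}L(x^*,\lambda^*)$ satisfies
$v^THv>0$ for every nonzero $v$ in
\[
C=\{v:\ g_j(x^*)^Tv\le0\text{ if }j\in I(x^*),\ \
g_j(x^*)^Tv=0\text{ if }\lambda_j^*>0\}.
\]
\end{assumption}

\begin{assumption}\label{A5}
$\|(H-B_k)d_0^k\|=o(\|d_0^k\|)$.
\end{assumption}

\begin{remark}
Assumption 4.1 of \cite{jgtb} asks for more than ours: $\{x^k\}$ must
be bounded, and $H$ must be positive definite on the subspace
$\{v:g_j(x^*)^Tv=0\text{ if }\lambda_j^*>0\}$, which contains $C$. All
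the other assumptions are those of \cite{jgtb}.
\end{remark}

Since $\nabla_{xx}^2L$ is continuous, as
$(y,z,\mu)\to(x^*,x^*,\lambda^*)$ we have
\begin{equation}\label{taylor}
\begin{split}
L(z,\mu)=L(y,\mu)&+\nabla_xL(y,\mu)^T(z-y)\\
&+\tfrac12(z-y)^TH(z-y)+o(\|z-y\|^2).
\end{split}
\end{equation}
Define the trial point and the scale of the iteration by
\[
y^k=x^k+d^k,\qquad r_k=(\|d_0^k\|^2+\varphi_k^\theta)^{1/2}.
\]
Both $r_k$ and $s_k$ are positive, because the algorithm does not stop.
Let $K$ again be any set satisfying \eqref{K}. By Lemma \ref{zero} and
the inequalities $2<\tau<3$ and $\theta<\sigma<1$,
\begin{equation}\label{scales}
r_k\to0,\qquad s_k=o(r_k^2),\qquad
\|d_0^k\|^3+\varphi_k=o(s_k)\qquad\text{along }K.
\end{equation}
In the next two proofs all limits are taken along $K$, the index $k$ is
dropped, and functions without an argument are evaluated at $x=x^k$.

\begin{lemma}\label{trial}
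Suppose that Assumptions \ref{A2}, \ref{A3}, \ref{A4} and \ref{A5}
hold. Along $K$ we have $\|d_1^k\|=O(\|d_0^k\|^2+s_k)=O(r_k^2)$,
\begin{equation}\label{values}
f_j(y^k)=-(1+o(1))(p_j^k+s_k)\qquad\text{for every }j\in I,
\end{equation}
and
\begin{equation}\label{near}
\|\nabla_xL(y^k,\lambda^k)\|=o(r_k),\qquad
\sum_{j:\,\lambda_j^k>0}|f_j(y^k)|=o(r_k^2).
\end{equation}
\end{lemma}

\begin{proof}
Since $F=O(\|d_0\|^2)$ and $V^{-1}$ is bounded, \eqref{sle1} gives
$\|d_1\|+\|h\|=O(\|d_0\|^2+s)$. By \eqref{scales}, it follows that
\begin{equation}\label{product}
(\|d_0\|+\|d_1\|)(\|d_1\|+\|h\|)=o(s).
\end{equation}
We use the mean value theorem with \eqref{product}, and then the row
$g_j^Td_1-D_jh_j=-s-F_j$ of \eqref{sle1}, to obtain
\[
f_j(y)=f_j(x+d_0)+g_j^Td_1+o(s)=f_j+g_j^Td_0-s+D_jh_j+o(s).
\]
Here $f_j+g_j^Td_0=-p_j+O(\varphi)=-p_j+o(s)$. Moreover
$D_jh_j=|\bar f_j|(p_j+\|d_0\|)h_j=o(p_j+s)$, by $h\to0$ and
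\eqref{product}. This proves \eqref{values}. If $\lambda_j>0$, then
$p_j=0$, and so $f_j(y)=O(s)=o(r^2)$.

Finally, $d=d_0+O(r^2)$, so Assumption \ref{A5} gives
\begin{equation}\label{dm}
Hd=Bd_0+o(r),\qquad d^THd=d_0^TBd_0+o(r^2).
\end{equation}
As $\lambda\to\lambda^*$, we conclude from \eqref{kkt} that
\[
\nabla_xL(y,\lambda)=\nabla_xL(x,\lambda)+Hd+o(\|d\|)
=-Bd_0+Hd+o(r)=o(r).\qedhere
\]
\end{proof}

Evaluating the expansion about $y^k$ at $x^k$ rules out the Maratos
effect.

\begin{lemma}\label{unit}
Under the assumptions of Lemma \ref{trial}, for all large $k\in K$,
Step 3 is reached and accepts $t=1$, and $x^{k+1}=y^k\in X$.
\end{lemma}

\begin{proof}
Both $\|d_0\|$ and $\|d\|$ are $O(\|d_0\|+\varphi^\sigma)$. As
$\delta>2$ and $\varrho<\sigma$, the left side of \eqref{gate} is
$o(\|d_0\|^2+\varphi^\varrho)$, while its right side is at least
$a\|d_0\|^2+\xi\varphi^\varrho$. So Step 3 is eventually reached. By
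\eqref{values}, eventually $f_j(y)\le-\alpha s$ for all $j\in I$. This
gives $y\in X$ and the last two lines of \eqref{ls1} for $t=1$.

For the first line we compute $L(x,\lambda)$ in two ways:
\begin{align*}
L(x,\lambda)&=f_0(y)+\tfrac12d_0^TBd_0+o(r^2)
&&\text{by \eqref{taylor}, \eqref{near}, \eqref{dm}},\\
L(x,\lambda)&=f_0(x)+g_0^Td_0+d_0^TBd_0+O(\varphi)
&&\text{by \eqref{descent}}.
\end{align*}
Since $\varphi=o(r^2)$ and $g_0^Td_0\le-d_0^TBd_0$, subtraction yields
\begin{align*}
f_0(y)-f_0(x)-\alpha g_0^Td_0
&=(1-\alpha)g_0^Td_0+\tfrac12d_0^TBd_0+o(r^2)\\
&\le-(\tfrac12-\alpha)a\|d_0\|^2+o(\|d_0\|^2+\varphi^\theta).
\end{align*}
The last expression is eventually at most
$\rho(1-\alpha)\varphi^\theta$, as required.
\end{proof}

Evaluating the same expansion at $x^*$ locates the trial point. The
next lemma uses nothing about the algorithm except \eqref{near}.

\begin{lemma}\label{close}
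Suppose that Assumption \ref{A4} holds. Let $y^k\in X$, $\lambda^k\ge0$
and $r_k\ge0$ be any sequences that satisfy \eqref{near} and
$(y^k,\lambda^k)\to(x^*,\lambda^*)$. Then $\|y^k-x^*\|=o(r_k)$.
\end{lemma}

\begin{proof}
Put $u^k=y^k-x^*$. If the claim fails, there is a subsequence along
which $u^k\ne0$, $r_k=O(\|u^k\|)$, $u^k/\|u^k\|\to v$, and the support
$J$ of $\lambda^k$ is constant. Note that $J$ contains the support of
$\lambda^*$.

For $j\in J$ we have $f_j(y^k)=o(\|u^k\|^2)$, so $f_j(x^*)=0$ and
$g_j(x^*)^Tv=0$. For $j\in I(x^*)$, the feasibility of $y^k$ gives
$g_j(x^*)^Tv\le0$. Thus $v$ is a unit vector in $C$.

It also follows that $L(\cdot,\lambda^k)$ and $L(\cdot,\lambda^*)$ both
agree with $f_0$, up to $o(\|u^k\|^2)$, at the two points $y^k$ and
$x^*$. Expand the first function about $y^k$ and the second about
$x^*$. By \eqref{taylor}, \eqref{near} and $\nabla_xL(x^*,\lambda^*)=0$,
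\begin{align*}
f_0(x^*)-f_0(y^k)&=\tfrac12(u^k)^THu^k+o(\|u^k\|^2),\\
f_0(y^k)-f_0(x^*)&=\tfrac12(u^k)^THu^k+o(\|u^k\|^2).
\end{align*}
Adding and dividing by $\|u^k\|^2$, we get $v^THv=0$ in the limit. This
contradicts Assumption \ref{A4}.
\end{proof}

We can now prove the main result, which contains
\cite[Theorems 4.2--4.4]{jgtb}.

\begin{theorem}\label{main}
Under Assumptions \ref{A2}, \ref{A3}, \ref{A4} and \ref{A5}, the whole
sequence $(x^k,\lambda^k)$ converges to $(x^*,\lambda^*)$. For all
large $k$ we have $x^k\in X$ and $t_k=1$, and Steps 4 and 5 are not
used. Moreover,
\[
\|x^{k+1}-x^*\|=o(\|x^k-x^*\|).
\]
\end{theorem}

\begin{proof}
Write $e_k=\|x^k-x^*\|$. By Lemma \ref{unit} some iterate is feasible,
and then so are all later ones. Thus $r_k=\|d_0^k\|$ for large $k$.

Let $K$ satisfy \eqref{K}. For large $k\in K$, Lemmas \ref{trial} and
\ref{unit} give $x^{k+1}=y^k$ and $r_k\le2\|d^k\|\le2(e_{k+1}+e_k)$. By
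Lemma \ref{close}, $e_{k+1}=o(e_{k+1}+e_k)$ along $K$. Hence
\begin{equation}\label{rate}
e_{k+1}=o(e_k)\quad\text{along every infinite index set on which }
e_k\to0.
\end{equation}
Consequently there are $\Delta>0$ and $k_0$ such that
\[
k\ge k_0\ \text{ and }\ e_k\le\Delta
\quad\Longrightarrow\quad e_{k+1}\le\tfrac12e_k.
\]
Indeed, otherwise there would be indices $k_1<k_2<\cdots$ with
$e_{k_i}\le1/i$ and $e_{k_i+1}>\frac12e_{k_i}$, contrary to
\eqref{rate}. Since $x^*$ is an accumulation point, $e_k\le\Delta$ for
some $k\ge k_0$, and by induction $e_k\to0$. We may therefore take
$K=\{0,1,2,\dots\}$ in Theorem \ref{global}, Lemma \ref{unit} and
\eqref{rate}, which gives all the assertions.
\end{proof}

\begin{remark}
The proof bypasses \cite[Theorem 4.1]{jgtb}, which says that bounded
iterates converge to $x^*$ even without Assumption \ref{A5}. That
statement also follows from the lemmas above. For bounded iterates,
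Lemma \ref{zero} shows that $V_k^{-1}$ is bounded and
$(d_0^k,\varphi_k)\to(0,0)$ along the whole sequence. Hence $d_1^k$,
$\tilde d^k$, $q^k$ and $x^{k+1}-x^k$ tend to zero. If
$x^k\not\to x^*$, then for each small $\Delta>0$ there are infinitely
many $k$ with $e_k\le\Delta<e_{k+1}$. By Theorem \ref{global}, these
iterates accumulate at a KKT point at distance exactly $\Delta$ from
$x^*$. As $\Delta\to0$, the multipliers of these KKT points tend to
$\lambda^*$, by \eqref{mult} with $d_0^k=0$. Lemma \ref{close} with
$r_k=0$ then says that the points eventually equal $x^*$, a
contradiction. So $x^k\to x^*$, and $\lambda^k\to\lambda^*$ by Theorem
\ref{global}.
\end{remark}

\section{Concluding remarks}\label{sec5}

We have reproved the convergence theorems of Jian, Guo, Tang and Bai
for their unmodified algorithm, under weaker local assumptions. Its
numerical behavior is reported in \cite{jgtb}.

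Strict complementarity plays no role because the proof never has to
identify the active set. It uses only that the constraints in the
support of $\lambda^k$ nearly vanish at the trial point, and that this
support eventually contains that of $\lambda^*$. The particular form of
the correction system \eqref{sle1} enters the proof of Theorem
\ref{main} only through Lemma \ref{trial}. The theorem therefore holds
for any other correction that satisfies the conclusions of that lemma.

\end{document}
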